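\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\cD{\mathcal{D}}
\def\cX{\mathcal{X}}
\def\bR{\mathbb{R}}
\def\lM{\lambda_{\max}}
\def\lm{\lambda_{\min}}
\def\tl{\widetilde{\lambda}}
\def\hb{\widehat{\beta}}
\def\ba{\mathbf{a}}
\def\g{\mathbf{g}}
\def\bt{\mathbf{t}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\x{\mathbf{x}}
\def\A{\mathbf{A}}
\def\C{\mathbf{C}}
\def\D{\mathbf{D}}
\def\bH{\mathbf{H}}
\def\I{\mathbf{I}}
\def\J{\mathbf{J}}
\def\M{\mathbf{M}}
\def\Q{\mathbf{Q}}
\def\R{\mathbf{R}}
\def\T{\mathbf{T}}
\def\U{\mathbf{U}}
\def\V{\mathbf{V}}
\def\W{\mathbf{W}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\tY{\widetilde{\mathbf{Y}}}
\def\ty{\widetilde{Y}}

\begin{document}

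\title{A short proof of consistency and asymptotic normality for estimating equations with inverse probability weighted responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Balan and Jankovic showed that a generalized estimating equation whose responses are missing at random, and are adjusted by inverse probability weights, has a consistent and asymptotically normal root. We give a short proof of this theorem under weaker hypotheses. The main observation is that the estimating function is a sum of i.i.d.\ vectors with non-random matrix weights, even if each individual has a different working correlation matrix. There is then no Lindeberg condition to check, and no moment of order higher than two is needed. The root is found by minimizing a norm, without a topological or fixed point theorem. We also replace the long verification of the condition on the derivative by a uniform continuity argument.
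\end{abstract}

\noindent {\em MSC 2020:} Primary 62F12; Secondary 62J12

\vspace{1mm}

\noindent {\em Keywords:} generalized estimating equations, missing responses, inverse probability weighting, weighted sums, central limit theorem

\section{Introduction}

In a longitudinal study, each individual contributes several responses, whose correlation is usually unknown. The generalized estimating equation (GEE) of Liang and Zeger \cite{LZ} allows one to estimate a regression parameter $\beta$ using only a working substitute for this correlation. A general asymptotic theory for complete data was developed by Xie and Yang \cite{XY}; see also \cite{BS}. Balan and Jankovic \cite{BJ} carried this theory over to responses which are missing at random, using the weights of \cite{YMC}. Their main result (Theorem 3.1 and Corollary 3.6 of \cite{BJ}) states that the weighted GEE has a consistent and asymptotically normal root.\footnote{All statement numbers and comments concerning \cite{BJ} refer to the arXiv version of March 2018.}

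In \cite{BJ}, as in \cite{BS,XY}, the root is supplied by a topological lemma of \cite{CHY}, and the normal limit comes from a Lindeberg condition, which is checked using higher moments. Other treatments of estimating equations obtain the root from Brouwer's theorem \cite{TZ,Wang} or from the contraction principle \cite{JS,Kuchibhotla,YJ}. The standard theorems for i.i.d.\ summands (see e.g.\ \cite{JS}) do not contain the result of \cite{BJ}, in which the working correlation matrices may vary with the individual and may approach singularity.

Our purpose is to prove this result by more elementary means. The contribution of an individual to the GEE is linear in the inverse working correlation matrix. It is therefore a non-random linear image of a vector whose law is the same for all individuals. For such sums, the textbook proof of the i.i.d.\ central limit theorem applies. This removes the Lindeberg argument together with the moment hypothesis on which it rests. To find the root, we minimize the norm of the estimating function over a ball.

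The tools are classical. Minimizing a norm is a step in a well-known proof of the inverse function theorem (Theorem 2-11 of \cite{Spivak}). Central limit theorems for weighted sums are found in Eicker \cite{Eicker} and H\'ajek and \v{S}id\'ak \cite{HS}. Linearity in the inverse working correlation matrix was used by Qu, Lindsay and Li \cite{QLL} to construct more efficient estimators. What we add is the observation that these ideas suffice under the hypotheses of \cite{BJ}, several of which can then be dropped. The arguments are written out in full, and no result of \cite{BJ} or \cite{XY} is used.

Our notation is close to that of \cite{BJ}. A function of $\beta$ written without its argument is evaluated at the true value $\beta_0$. The symbols $O_p$, $o_p$, $\stackrel{p}{\to}$ and $\stackrel{d}{\to}$ have their usual meaning. Vectors carry the Euclidean norm and matrices the spectral norm. Symmetric matrices are ordered as quadratic forms, and square roots are symmetric. Since an $m\times m$ correlation matrix $\R$ has trace $m$, it satisfies $\lm(\R)\leq 1\leq \lM(\R)\leq m$.

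Section \ref{sec-EE} describes the model and the structure of the estimating function. Section \ref{sec-main} completes the proof of the main result. The remainder is supplementary: Section \ref{sec-CC} verifies the condition (CC) on the derivative, a task which occupies Section 4 and the appendix of \cite{BJ}, and Appendix \ref{app} shows that our last condition (N) is redundant except in a degenerate case.

\section{The estimating equation}
\label{sec-EE}

We begin with the model of \cite{BJ}. Individual $i$ has responses $\Y_i=(Y_{i1},\ldots,Y_{im})^T$, an $m\times p$ covariate matrix $\X_i$ with rows $\X_{ij}^T$, and indicators $\I_i=(I_{i1},\ldots,I_{im})^T$, where $I_{ij}$ is $1$ if $Y_{ij}$ is observed and $0$ otherwise. The triples $(\Y_i,\X_i,\I_i)$, $i\geq 1$, are i.i.d., and $\Y_i$ is independent of $\I_i$ given $\X_i$. For a function $\mu$ with $\mu'>0$, we set $\mu_{ij}(\beta)=\mu(\X_{ij}^T\beta)$ and suppose that
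$$E(Y_{ij}|\X_i)=\mu_{ij}, \qquad {\rm Var}(Y_{ij}|\X_i)=\mu'(\X_{ij}^T\beta_0).$$
With $\pi_{ij}=P(I_{ij}=1|\X_i)>0$, the weighted response is $Y_{ij}^*=Y_{ij}I_{ij}/\pi_{ij}$. Put
$$\sigma_{i,jj}^*(\beta)=\frac{\mu'(\X_{ij}^T\beta)+(1-\pi_{ij})\mu_{ij}^2(\beta)}{\pi_{ij}},
\qquad
\ty_{ij}(\beta)=\frac{Y_{ij}^*-\mu_{ij}(\beta)}{\sqrt{\sigma_{i,jj}^*(\beta)}},$$
and let $\Y_i^*$, $\mu_i(\beta)$ and $\tY_i(\beta)$ be the corresponding vectors in $\bR^m$. By conditional independence, the first two moments of $Y_{ij}^*$ given $\X_i$ are $\mu_{ij}$ and $E(Y_{ij}^2|\X_i)/\pi_{ij}$. Its conditional variance is thus $\sigma_{i,jj}^*$, so that
\begin{equation}
\label{standard}
E(\ty_{ij}|\X_i)=0, \qquad E(\ty_{ij}^2|\X_i)=1.
\end{equation}
In particular, $\R_i^*=E(\tY_i\tY_i^T|\X_i)$ is a correlation matrix.

Let $\R_i=\R_i(\alpha)>0$ be the non-random working correlation matrices. As in the theorems of \cite{BJ}, $\alpha$ is fixed and the $\pi_{ij}$ are known. Let $\A_i^*(\beta)$ be diagonal with entries $\sigma_{i,jj}^*(\beta)$, and set
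$$\D_i(\beta)=\frac{\partial\mu_i(\beta)}{\partial\beta^T},\qquad
\V_i^*(\beta)=\A_i^*(\beta)^{1/2}\R_i\A_i^*(\beta)^{1/2}.$$
The weighted GEE is $\g_n(\beta):=\sum_{i=1}^n\psi_i(\beta)=0$, where
$$\psi_i(\beta)=\D_i(\beta)^T\V_i^*(\beta)^{-1}(\Y_i^*-\mu_i(\beta))
=\W_i(\beta)^T\R_i^{-1}\tY_i(\beta)$$
and $\W_i(\beta)=\A_i^*(\beta)^{-1/2}\D_i(\beta)$. The hypotheses are expressed in terms of
$$\U_i=\W_i^T\R_i^{-1}\W_i,\qquad \bH_n=\sum_{i=1}^nE(\U_i),\qquad \M_n=E(\g_n\g_n^T),$$
$$\tau_n=\max_{i\leq n}\lM(\R_i^{-1}\R_i^*),\qquad
\tl_n=\max_{i\leq n}\lM(\R_i^{-1}),\qquad c_n=\lM(\M_n^{-1}\bH_n),$$
and $\cD_n(\beta)=-\partial\g_n(\beta)/\partial\beta^T$. We keep the standing assumptions which give meaning to the statements of \cite{BJ}: $\g_n$ is differentiable, $\bH_n$ is finite and invertible, and $\M_n$ is invertible wherever its inverse appears.

The variable $\tau_n$ is measurable with respect to $\cX=\sigma(\X_1,\X_2,\ldots)$. Its definition and the eigenvalue bounds for correlation matrices give
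\begin{equation}
\label{tau}
\R_i^*\leq\tau_n\R_i \quad (i\leq n),\qquad 1\leq\tau_n\leq m\tl_n,
\end{equation}
where $\tau_n\geq1$ is seen by comparing diagonal entries. Since $m^{-1}\I\leq\R_i^{-1}\leq\tl_n\I$,
\begin{equation}
\label{H-Q}
\frac{n}{m}\,\Q\leq\bH_n\leq n\tl_n\Q, \qquad\mbox{where}\quad \Q=E(\W_1^T\W_1).
\end{equation}
Thus $\Q$ is finite and positive definite.

The next lemma contains all that we need to know about the law of $\g_n$.

\begin{lemma}
\label{lem}
a) Let $\zeta_i$ be the vector of the $m^2p$ products $(\W_i)_{jl}\ty_{ik}$. The vectors $\zeta_i$ are i.i.d., centered and square-integrable, and $\psi_i$ is a non-random linear function of $\zeta_i$.

b) For $i\leq n$, $E(\psi_i\psi_i^T|\cX)\leq\tau_n\U_i$. Moreover, $E(\tau_n^{-1}\|\bH_n^{-1/2}\g_n\|^2)\leq p$.
\end{lemma}

\begin{proof}
a) Neither $\W_i$ nor $\tY_i$ involves $\R_i$, so $\zeta_i$ is a fixed function of $(\Y_i,\X_i,\I_i)$. By \eqref{standard}, $(\W_i)_{jl}\ty_{ik}$ has mean $0$ and second moment $E[(\W_i)_{jl}^2]\leq{\rm tr}(\Q)$. The $l$-th component of $\psi_i$ is $\sum_{j,k}(\R_i^{-1})_{jk}(\W_i)_{jl}\ty_{ik}$.

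b) By \eqref{tau}, $E(\psi_i\psi_i^T|\cX)=\W_i^T\R_i^{-1}\R_i^*\R_i^{-1}\W_i\leq\tau_n\U_i$. Given $\cX$, the $\psi_i$ are independent and centered. Hence
$E(\tau_n^{-1}\|\bH_n^{-1/2}\g_n\|^2|\cX)\leq{\rm tr}(\bH_n^{-1}\sum_{i\leq n}\U_i)$, and the right side has mean $p$.
\end{proof}

\section{Consistency and asymptotic normality}
\label{sec-main}

We now construct the root, linearize it, and find its limit law. Let $\hb_n$ be a root of $\g_n$ for which $\|\bH_n^{1/2}(\hb_n-\beta_0)\|$ is smallest, with $\hb_n=\beta_0$ if there is no root.\footnote{The roots form a closed set. As in equation (2.6) of \cite{JS}, a nearest root can be selected measurably on the completed probability space.} Let
$$B_n^*(r)=\{\beta;\ \|\bH_n^{1/2}(\beta-\beta_0)\|\leq\tau_n^{1/2}r\}.$$
The first two conditions of \cite{BJ} are:

\medskip
\noindent $(I_w^*)$ \ $\lm(\bH_n)/\tau_n\to\infty$ (convergence in probability is enough).

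\smallskip
\noindent $(L_w^*)$ \ For some $c_0>0$ and every $r>0$, with probability tending to $1$,
$$\x^T\bH_n^{-1/2}\cD_n(\beta)\bH_n^{-1/2}\x\geq c_0\|\x\|^2
\quad\mbox{for all }\beta\in B_n^*(r),\ \x\in\bR^p.$$

\begin{theorem}
\label{th-root}
Assume $(L_w^*)$.

a) We have $\displaystyle\lim_{r\to\infty}\liminf_{n\to\infty}P\big(\hb_n\mbox{ is the unique root of }\g_n\mbox{ in }B_n^*(r)\big)=1$. In particular, $P(\g_n(\hb_n)=0)\to1$.

b) If $(I_w^*)$ also holds, then $\hb_n\stackrel{p}{\to}\beta_0$.
\end{theorem}

\begin{proof}
a) In the variable $\bu=\tau_n^{-1/2}\bH_n^{1/2}(\beta-\beta_0)$, the set $B_n^*(r)$ is the ball $\|\bu\|\leq r$. Consider the following map and its Jacobian:
$$\T_n(\bu)=-\tau_n^{-1/2}\bH_n^{-1/2}\g_n(\beta),\qquad
\J_n(\bu)=\bH_n^{-1/2}\cD_n(\beta)\bH_n^{-1/2}.$$
Let $\Omega_n(r)$ be the intersection of the event in $(L_w^*)$ with $\{\|\T_n(0)\|<c_0r/2\}$. By Lemma \ref{lem}.b) and Markov's inequality,
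\begin{equation}
\label{good}
\liminf_{n\to\infty}P(\Omega_n(r))\geq1-\frac{4p}{c_0^2r^2}.
\end{equation}
It remains to show that on $\Omega_n(r)$, the map $\T_n$ has exactly one zero in the ball.

For $\bu,\bv$ in the ball, the mean value theorem for the real function $s\mapsto(\bv-\bu)^T\T_n(\bu+s(\bv-\bu))$ gives
$$(\bv-\bu)^T(\T_n(\bv)-\T_n(\bu))\geq c_0\|\bv-\bu\|^2.$$
So there is at most one zero, and $\|\T_n(\bv)\|\geq c_0r-\|\T_n(0)\|>\|\T_n(0)\|$ when $\|\bv\|=r$. The minimum of $\|\T_n\|^2$ over the ball is therefore attained at an interior point $\bu$. At this point, the derivative of $\|\T_n\|^2$ in the direction $\T_n(\bu)$ vanishes:
$$0=2\,\T_n(\bu)^T\J_n(\bu)\T_n(\bu)\geq2c_0\|\T_n(\bu)\|^2.$$
Hence $\T_n(\bu)=0$.

b) By a), $\|\hb_n-\beta_0\|\leq(\tau_n/\lm(\bH_n))^{1/2}\,O_p(1)=o_p(1)$.
\end{proof}

The linearization uses two further conditions of \cite{BJ}:

\medskip
\noindent $(CC)$ \ For every $r>0$, \
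$\displaystyle\Delta_n(r):=\sup_{\beta\in B_n^*(r)}\|\bH_n^{-1/2}\cD_n(\beta)\bH_n^{-1/2}-\I\|\stackrel{p}{\to}0$.

\smallskip
\noindent $(B)$ \ For some constant $c$, we have $\tau_nc_n\leq c$ for every $n$.

\begin{theorem}
\label{th-linear}
If $(CC)$ and $(B)$ hold, then so does $(L_w^*)$, and
$$\M_n^{-1/2}\bH_n(\hb_n-\beta_0)=\M_n^{-1/2}\g_n+o_p(1).$$
\end{theorem}

\begin{proof}
The inequality in $(L_w^*)$ holds with $c_0=1/2$ whenever $\Delta_n(r)\leq1/2$. On $\Omega_n(r)$, let $\widehat{\bu}_n$ be the zero of $\T_n$ corresponding to $\hb_n$. The mean value inequality for $\bu\mapsto\bu-\T_n(\bu)$ gives $\|\widehat{\bu}_n+\T_n(0)\|\leq r\Delta_n(r)$. Since $\|\M_n^{-1/2}\bH_n^{1/2}\|^2=c_n$, on this event
\begin{align*}
\|\M_n^{-1/2}\{\bH_n(\hb_n-\beta_0)-\g_n\}\|
&=\tau_n^{1/2}\|\M_n^{-1/2}\bH_n^{1/2}(\widehat{\bu}_n+\T_n(0))\|\\
&\leq c^{1/2}r\Delta_n(r).
\end{align*}
Let $n\to\infty$ and then $r\to\infty$, using $(CC)$ and \eqref{good}.
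\end{proof}

Let $\gamma_{n,i}^{(D)}=\lM(\bH_n^{-1/2}\U_i\bH_n^{-1/2})$. For the central limit theorem, \cite{BJ} assumes:

\medskip
\noindent $(N_\delta)$ \ For some positive constants $\delta$, $K$ and $K_n^{(D)}$, one has $E(|\ty_{ij}|^{2+2/\delta}|\X_i)\leq K$ for all $i,j$, and
$$\max_{i\leq n}\gamma_{n,i}^{(D)}\leq K_n^{(D)},\qquad(c_n\tl_n)^{1+\delta}K_n^{(D)}\to0.$$

\noindent We need only the following:

\medskip
\noindent $(N)$ \ $\eta_n:=c_n\max_{i\leq n}E(\tau_n\gamma_{n,i}^{(D)})\to0$.

\medskip
\noindent Condition $(N_\delta)$ implies $(N)$, even without its moment bound. Indeed, Lemma \ref{lem}.b) and \eqref{tau} give $\M_n\leq m\tl_n\bH_n$, so that $mc_n\tl_n\geq1$ and
$$\eta_n\leq mc_n\tl_nK_n^{(D)}\leq(mc_n\tl_n)^{1+\delta}K_n^{(D)}\to0.$$

\begin{theorem}
\label{th-clt}
If $(N)$ holds, then $\M_n^{-1/2}\g_n\stackrel{d}{\to}N_p(\mathbf{0},\I)$.
\end{theorem}

\begin{proof}
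Choose an orthonormal basis for the span in $L^2$ of the components of $\zeta_1$, and arrange it in a vector $\xi_1$. Let $\xi_i$ be the same linear function of $\zeta_i$. The $\xi_i$ are i.i.d.\ with mean zero and identity covariance, so their characteristic function satisfies
\begin{equation}
\label{cf}
\varphi(\ba)=e^{-\|\ba\|^2/2}+o(\|\ba\|^2)\qquad\mbox{as }\ba\to0.
\end{equation}
Fix $\bt\in\bR^p$ and let $\bv_n=\M_n^{-1/2}\bt$. By Lemma \ref{lem}.a), $\bv_n^T\psi_i=\ba_{n,i}^T\xi_i$ a.s.\ for some non-random vectors $\ba_{n,i}$. Taking variances and using Lemma \ref{lem}.b), we get
$$\sum_{i=1}^n\|\ba_{n,i}\|^2=\bv_n^T\M_n\bv_n=\|\bt\|^2,\qquad
\|\ba_{n,i}\|^2\leq E(\tau_n\gamma_{n,i}^{(D)})\,\bv_n^T\bH_n\bv_n\leq\eta_n\|\bt\|^2.$$
The characteristic function of $\M_n^{-1/2}\g_n$ at $\bt$ equals $\prod_{i\leq n}\varphi(\ba_{n,i})$. Recall that $|\prod z_i-\prod w_i|\leq\sum|z_i-w_i|$ for complex numbers of modulus at most $1$. Hence, by \eqref{cf} and $(N)$,
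$$\Big|\prod_{i=1}^n\varphi(\ba_{n,i})-e^{-\|\bt\|^2/2}\Big|
\leq\sum_{i=1}^n\big|\varphi(\ba_{n,i})-e^{-\|\ba_{n,i}\|^2/2}\big|
\leq o(1)\sum_{i=1}^n\|\ba_{n,i}\|^2\to0.$$
L\'evy's continuity theorem completes the proof.
\end{proof}

Combining the three theorems with Slutsky's lemma, we arrive at the main result.

\begin{corollary}
\label{main}
Assume $(I_w^*)$, $(CC)$, $(B)$, and either $(N_\delta)$ or the weaker condition $(N)$. Then $P(\g_n(\hb_n)=0)\to1$, $\hb_n\stackrel{p}{\to}\beta_0$, and
$$\M_n^{-1/2}\bH_n(\hb_n-\beta_0)\stackrel{d}{\to}N_p(\mathbf{0},\I).$$
\end{corollary}

\begin{remark}
Theorems \ref{th-root}, \ref{th-linear}, \ref{th-clt} and Corollary \ref{main} contain Theorems 3.1, 3.4, 3.5 and Corollary 3.6 of \cite{BJ}, respectively. By uniqueness, the root in $B_n^*(r)$ considered there equals $\hb_n$ on $\Omega_n(r)$. The additional condition $(D_w^*)$ of \cite{BJ}, that $\cD_n(\beta)$ be invertible on $B_n^*(r)$ with probability tending to $1$, already follows from $(L_w^*)$. Using a non-symmetric square root of $\M_n$ multiplies the normalized vectors by non-random orthogonal matrices, which does not affect the conclusions.

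The proof also avoids two delicate steps of \cite{BJ}. It never takes the random variable $\tau_n$ out of an unconditional expectation. Nor does it use a mean value equality for $\g_n$ with a single intermediate point, which is not available for vector-valued maps in general.
\end{remark}

\section{Verification of condition (CC)}
\label{sec-CC}

In \cite{BJ}, condition $(CC)$ is checked by computing $\cD_n(\beta)$ and estimating its terms one by one, in seven lemmas. We show here that this computation can be avoided. We use the following assumption, which is implied by the hypotheses made there (see Remark \ref{compare}).

\medskip
{\bf Assumption (K).} For some constant $C$, we have $\|\X_{ij}\|\leq C$ a.s.\ for all $i,j$, and $\tl_n\leq C$ for all $n$.

\begin{theorem}
\label{th-CC}
If $\mu$ is twice continuously differentiable and Assumption (K) holds, then $(I_w^*)$ and $(CC)$ hold.
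\end{theorem}

\begin{proof}
By \eqref{tau} and \eqref{H-Q}, $\tau_n\leq mC$ and $\|\bH_n^{-1}\|=O(1/n)$. This proves $(I_w^*)$, and shows that $B_n^*(r)$ lies within a non-random distance $O(n^{-1/2})$ of $\beta_0$.

Put $s_{ij}(\beta)=\mu'(\X_{ij}^T\beta)+(1-\pi_{ij})\mu_{ij}^2(\beta)$. The $j$-th row of $\W_i(\beta)$ is $\sqrt{\pi_{ij}/s_{ij}(\beta)}\,\mu'(\X_{ij}^T\beta)\X_{ij}^T$, and
\begin{equation}
\label{affine}
\ty_{ij}(\beta)=\sqrt{\frac{s_{ij}}{s_{ij}(\beta)}}\;\ty_{ij}
-\sqrt{\frac{\pi_{ij}}{s_{ij}(\beta)}}\;\big(\mu_{ij}(\beta)-\mu_{ij}\big).
\end{equation}
The variables $Z_i=(\X_i,\pi_{i1},\ldots,\pi_{im},\R_i^{-1})$ lie in a fixed compact set, in which we let the probabilities range over $[0,1]$. On this set, $s_{ij}(\beta)\geq\mu'(\X_{ij}^T\beta)>0$. Substituting \eqref{affine} in $\psi_i(\beta)$ and differentiating, we therefore obtain
$$\cD_n(\beta)=\sum_{i=1}^n\Big\{\C_0(\beta,Z_i)+\sum_{j=1}^m\C_j(\beta,Z_i)\ty_{ij}\Big\}$$
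for jointly continuous matrix functions $\C_0,\ldots,\C_m$ which do not depend on $i$ or $n$. At $\beta_0$, the term subtracted in \eqref{affine} vanishes, and its derivative is the $j$-th row of $\W_i$. Thus $\C_0(\beta_0,Z_i)=\U_i$.

By \eqref{standard}, $\cD_n$ has mean $\bH_n$, and its independent summands have uniformly bounded second moments. Hence $\|\cD_n-\bH_n\|=O_p(n^{1/2})$. By uniform continuity on compact sets,
$$\sup_{\beta\in B_n^*(r)}\|\cD_n(\beta)-\cD_n\|
\leq o(1)\sum_{i=1}^n\Big(1+\sum_{j=1}^m|\ty_{ij}|\Big)=o_p(n).$$
It follows that $\Delta_n(r)\leq\|\bH_n^{-1}\|\,o_p(n)=o_p(1)$.
\end{proof}

\begin{remark}
\label{compare}
The verification in \cite{BJ} passes through its Lemma 4.3, whose hypotheses include
\begin{equation}
\label{BJ-hyp}
n\pi_n^2\gamma_n^{(0)}=O_p(1)\qquad\mbox{and}\qquad n\pi_n^2\gamma_n^{(0)}E(\tau_n)\stackrel{p}{\to}0.
\end{equation}
Here $\gamma_n^{(0)}=\max_{i\leq n,\,j\leq m}\X_{ij}^T\bH_n^{-1}\X_{ij}$ and $\pi_n=\tl_n\max_{i\leq n}\lM(\R_i)\geq\tl_n$. By \eqref{H-Q},
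$$n\pi_n^2\gamma_n^{(0)}\geq\|\Q\|^{-1}\,\tl_n\max_{i\leq n,\,j\leq m}\|\X_{ij}\|^2.$$
The sequence $\tl_n\geq1$ is non-decreasing. The maximum increases a.s.\ to the essential supremum of $\max_j\|\X_{1j}\|^2$, which is positive since $\Q>0$. So the first condition in \eqref{BJ-hyp} implies Assumption (K). As $\tau_n\geq1$, the same bound shows that the second condition in \eqref{BJ-hyp} cannot hold in this model. Theorem \ref{th-CC} does without it. It also does without the bounds on $\mu'/\mu$, $\mu''/\mu'$ and $1/\pi_{ij}$ imposed by Assumptions (AH) and (M) of \cite{BJ}, asking instead that $\mu''$ be continuous.
\end{remark}

\appendix

\section{A complement on condition (N)}
\label{app}

Unless the standardized responses satisfy an exact linear relation, neither $(N_\delta)$ nor $(N)$ has to be assumed in Corollary \ref{main}.

\begin{lemma}
If the covariance matrix $E(\R_1^*)$ of $\tY_1$ is invertible, then $(I_w^*)$ and $(B)$ imply $(N)$.
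\end{lemma}

\begin{proof}
Let $b_n=\tl_n/\lm(\bH_n)$. Since $\gamma_{n,i}^{(D)}\leq b_n\|\W_i\|^2$, condition $(B)$ gives $\eta_n\leq c\,{\rm tr}(\Q)\,b_n$. It suffices to show that $b_n\to0$.

Let $\kappa=\lm(E(\R_1^*))>0$. Taking expectations in \eqref{tau} yields $\kappa\I\leq E(\tau_n)\R_i$ for $i\leq n$, and so $E(\tau_n/\tl_n)\geq\kappa$. If $b_n$ were bounded away from $0$ along a subsequence, then $(I_w^*)$ would give $\tau_n/\tl_n\stackrel{p}{\to}0$ along it. As $\tau_n/\tl_n\leq m$, the means would also tend to $0$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BJ} Balan, R. M. and Jankovic, D. (2019). Asymptotic theory for longitudinal data with missing responses adjusted by inverse probability weights. {\em Math. Methods Statist.} {\bf 28}, 83--103. arXiv:1803.05836.

\bibitem{BS} Balan, R. M. and Schiopu-Kratina, I. (2005). Asymptotic results with generalized estimating equations for longitudinal data. {\em Ann. Statist.} {\bf 33}, 522--541.

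\bibitem{CHY} Chen, K., Hu, I. and Ying, Z. (1999). Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. {\em Ann. Statist.} {\bf 27}, 1155--1163.

\bibitem{Eicker} Eicker, F. (1966). A multivariate central limit theorem for random linear vector forms. {\em Ann. Math. Statist.} {\bf 37}, 1825--1828.

\bibitem{HS} H\'ajek, J. and \v{S}id\'ak, Z. (1967). {\em Theory of Rank Tests}. Academic Press, New York.

\bibitem{JS} Jacod, J. and S{\o}rensen, M. (2017). A review of asymptotic theory of estimating functions. arXiv:1711.10900.

\bibitem{Kuchibhotla} Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

\bibitem{LZ} Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. {\em Biometrika} {\bf 73}, 13--22.

\bibitem{QLL} Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. {\em Biometrika} {\bf 87}, 823--836.

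\bibitem{Spivak} Spivak, M. (1965). {\em Calculus on Manifolds}. Benjamin, New York.

\bibitem{TZ} Teplitsky, Y. and Zimmerman, R. (2026). An asymptotic framework for closed-form estimators from surrogate estimating equations. arXiv:2611.08746.

\bibitem{Wang} Wang, L. (2011). GEE analysis of clustered binary data with diverging number of covariates. {\em Ann. Statist.} {\bf 39}, 389--417.

\bibitem{XY} Xie, M. and Yang, Y. (2003). Asymptotics for generalized estimating equations with large cluster sizes. {\em Ann. Statist.} {\bf 31}, 310--347.

\bibitem{YMC} Yi, G. Y., Ma, Y. and Carroll, R. J. (2012). A functional generalized method of moments approach for longitudinal studies with missing responses and covariate measurement error. {\em Biometrika} {\bf 99}, 151--165.

\bibitem{YJ} Yuan, K.-H. and Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. {\em J. Multivariate Anal.} {\bf 65}, 245--260.

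\end{thebibliography}

\end{document}
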